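# The Sample Complexity of Efficient Tensor-Train Completion at Every Rank and Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor train (TT) has few parameters, yet the known guarantees for completing it efficiently require far more observed entries. Those for Riemannian optimization also carry factors that are exponential in the order. We identify the required sample size for arbitrary dimensions, ranks and order, up to factors polylogarithmic in the size of the tensor. It is the largest value, over all segments of the train, of the smallest rank inside the segment times the square root of the size of the segment. With this many entries, a polynomial-time algorithm approximates any bounded low-rank tensor, without an incoherence or conditioning assumption. Under the usual assumptions, a second algorithm recovers every entry to any precision, and attains the parametric rate in the presence of noise. Conversely, once the relevant ranks exceed a polylogarithmic size, no low-degree polynomial estimator succeeds with substantially fewer entries, even when there is no noise. The results hold for every tree format, including the Tucker and hierarchical Tucker formats.

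## 1 Introduction

Tensor completion is the reconstruction of a large array from a random sample of its entries, under the assumption that the array has low rank. For matrices, polynomial-time methods succeed once the sample size is close to the number of parameters (Candès and Tao, 2010; Gross, 2011). From order three on, this appears to fail. A tensor of order $m$, side $d$ and bounded rank has $O(d)$ parameters, while the efficient methods with worst-case guarantees use about $d^{m/2}$ entries. Barak and Moitra (2016) traced this barrier to the refutation of random constraint satisfaction problems.

Much work has gone into reaching the barrier. For the Tucker format, Xia and Yuan (2019), Xia, Yuan and Zhang (2021) and Tong et al. (2022) do so up to powers of the rank $r$ and of the condition number. Montanari and Sun (2018) obtain approximate recovery from about $rd^{m/2}$ entries, under incoherence conditions and a cap on the rank. Stephan and Zhu (2024) remove the logarithmic factors for weak recovery at small rank. Side information on the subspaces lowers the requirement (Li and Ng, 2026).

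The TT format (Oseledets, 2011) is designed for a different regime, in which the order is large and the ranks may far exceed the mode dimensions. Imaizumi, Maehara and Hayashi (2017) approximate a TT-format tensor from about $rd^{\lceil m/2\rceil}$ entries. Our starting point is the work of Cai, Li and Xia (2022), who combine a sequential second-order moment initialization with Riemannian gradient descent. For spikiness $\nu$ and condition number $\kappa_0$, they prove exact recovery with a sample size whose leading term is
$$C_m\,\kappa_0^{4m-4}\,\nu^{m+3}\,r^{(5m-9)/2}\,d^{m/2}\log^{m+2}d .$$
They attribute the exponent of $r$ to technical difficulties, argue for optimality at order three and bounded rank, and leave open the minimal signal-to-noise ratio.

The known evidence of hardness does not settle these questions. The lower bounds of Barak and Moitra (2016) and Zhang and Xia (2018) address the dependence on $d$ at fixed order. The low-degree theory of estimation (Schramm and Wein, 2022) has been developed for spiked matrices of growing rank (Sohn and Wein, 2025), for tensor PCA (Fu and Sohn, 2026) and for tensor decomposition (Wein, 2023). To our knowledge, matching bounds for completion at general ranks were not known in any tree format.

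### 1.1 Our Contributions

For a train with dimensions $d_1,\dots,d_m$ and ranks $r_1,\dots,r_{m-1}$, where $r_0=r_m=1$, define
$$\mathsf{cdof}=\max\Big\{\max_{i}\,r_{i-1}d_ir_i,\ \ \max_{s<t}\,\Big(\min_{s\le i<t}r_i\Big)\sqrt{r_{s-1}\,d_s\cdots d_t\,r_t}\Big\}.$$
We call this quantity the *computational degrees of freedom*. It plays the role for efficient algorithms that the parameter count plays for unrestricted ones.

First, a polynomial-time algorithm attains mean squared error of order $\mathsf{cdof}/n$ from $n$ entries of any bounded tensor of the given ranks (Theorem 1). It applies the sequential idea of Cai, Li and Xia in a different order: it cuts the remaining segment at its smallest rank and learns only the smaller side.

Second, under their spikiness and conditioning assumptions, about $\mathsf{cdof}$ entries suffice to recover every entry to any precision (Theorem 2). The dependence on $m$, $\nu$ and $\kappa_0$ is a fixed polynomial.

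Third, $\mathsf{cdof}$ is a lower bound for low-degree estimators at every noise level, including zero (Theorem 6). The usual cumulant method draws its strength from the noise. We replace it by an inequality for sums of independent vectors, in which the summands of the signal play that role.

| Format | Reference | Sample size | Guarantee |
|---|---|---|---|
| Tucker | Xia, Yuan and Zhang (2021) | $r^{\Theta(m)}d^{m/2}$ | approximate |
| TT | Imaizumi et al. (2017) | $rd^{\lceil m/2\rceil}$ | approximate |
| TT | Cai, Li and Xia (2022) | $r^{(5m-9)/2}d^{m/2}+r^{3m-3}d$ | exact |
| **TT** | **this paper** | $rd^{m/2}+r^2d$ | any precision, and lower bound |
| **Tucker** | **this paper** | $rd^{m/2}+r^m$ | any precision, and lower bound |

*Table 1: The special case of fixed order $m$, equal dimensions $d$ and equal ranks $r\le d$. Logarithms and the dependence on $\nu,\kappa_0$ are suppressed.*

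### 1.2 Organization of the Paper

Section 2 describes tree formats and evaluates $\mathsf{cdof}$ in examples. Section 3 states the sampling model and Section 4 gives the algorithms. Section 5 contains the recovery guarantees, and Section 6 the lower bound. The longer proofs are in the appendix.

### 1.3 Notations

We write $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ for the operator, Frobenius and entrywise maximum norms, and $s_j(A)$ for the $j$-th largest singular value of $A$. An *isometry* is a matrix with orthonormal columns. The standard basis tensors are $\mathcal E_\omega$, and $d^*=d_1\cdots d_m$. The letter $C$ denotes absolute constants, which never depend on $m$. Running times count arithmetic operations and eigendecompositions.

## 2 Preliminaries of TT-format and Tree-format Tensors

*Formats.* Fix a tree on the nodes $1,\dots,m$, a dimension $d_v\ge1$ for each node and a rank $r_e\ge1$ for each edge. Deleting an edge $e$ splits the nodes into two *sides*. The *separation* $\mathcal T^{\langle e\rangle}$ is the matrix whose rows are indexed by the modes on one side and whose columns are indexed by the others. Put
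$$\mathbb M_{\boldsymbol r}=\{\mathcal T:\ \operatorname{rank}\mathcal T^{\langle e\rangle}\le r_e\text{ for every edge }e\}.$$
A path gives the TT format. A star whose center has dimension one gives the Tucker format. A binary tree whose inner nodes have dimension one gives the hierarchical Tucker format. In all three cases $m\le2\log_2d^*$, so powers of $m$ are polylogarithmic factors. Let $\Delta$ be the larger of $2$ and the maximum degree. For a train, $\Delta=2$.

*Nested subspaces.* For $e=\{u,v\}$, let $\mathbb V_{e,u}$ be the singular subspace of $\mathcal T^{\langle e\rangle}$ on the side of $u$. Suppose that some edges on this side cut off disjoint branches, with singular subspaces $\mathbb V_1,\dots,\mathbb V_k$. Projecting onto these subspaces leaves $\mathcal T$ unchanged, so
$$\mathbb V_{e,u}\subseteq\mathbb V_1\otimes\cdots\otimes\mathbb V_k\otimes(\text{the remaining modes on the side of }u).\tag{1}$$
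Hence, without changing $\mathbb M_{\boldsymbol r}$, we may and do assume
$$r_e\le d_u\prod_{f\ni u,\ f\ne e}r_f\qquad\text{whenever }u\in e.\tag{2}$$

*Computational degrees of freedom.* A *subtree* $U$ is a nonempty connected set of nodes, and $\partial U$ is the set of edges leaving it. Its size is
$$N_U=\prod_{v\in U}d_v\prod_{e\in\partial U}r_e .$$
Let $r_U$ be the smallest rank of an edge inside $U$, and let $r_U=\sqrt{N_U}$ if $U$ is a single node. Writing $N_v=N_{\{v\}}$, define
$$\mathsf{dof}=\sum_vN_v,\qquad \mathsf{cdof}=\max_U\ r_U\sqrt{N_U}.$$
Suppose an edge $e$ splits $U$ into $U_1$ and $U_2$. Then $N_U=pq$ with $p=N_{U_1}/r_e$ and $q=N_{U_2}/r_e$. Repeated use of (2) gives $p,q\ge r_e$, and likewise $N_U\le d^*$. In particular $r_U\le\sqrt{N_U}$.

*Examples.* Without a limit on computation, roughly $\mathsf{dof}$ entries suffice to approximate a bounded tensor, because $\mathbb M_{\boldsymbol r}$ has pseudo-dimension of that order (Khavari and Rabusseau, 2021). The ratio $\mathsf{cdof}/\mathsf{dof}$ is thus the price of efficiency.

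- For a train of order three, $\mathsf{cdof}\asymp\mathsf{dof}+\min(r_1,r_2)\sqrt{d^*}$. Only the smaller rank enters the second term.
- For a quantized train with $d_i=2$ and $r_i=\min(2^i,r,2^{m-i})$, where $r\le2^{m/2}$, we have $\mathsf{cdof}\asymp r\sqrt{d^*}$.
- Let $d_i=2$ and $r_i=2^{\lfloor\gamma\min(i,m-i)\rfloor}$ with fixed $\gamma\in(0,1)$. Then $\mathsf{dof}\asymp(d^*)^\gamma$ and $\mathsf{cdof}\asymp(d^*)^{\max(\gamma,1/2)}$, so the gap closes exactly at $\gamma=1/2$. Completing the middle separation as a matrix would take $(d^*)^{(1+\gamma)/2}$ entries.

*Frames.* A *frame* $F_{e,u}$ is an isometry with $r_e$ columns whose rows are indexed by the modes on the side of $u$. The *outer frames* of $U$ are frames on the far sides of the edges in $\partial U$. Let $W_U$ be their Kronecker product with the identity on the modes of $U$. The *compression* $\mathcal T_U=W_U^\top\mathcal T$ has $N_U$ entries.

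## 3 The Completion Problem

We observe $n$ independent pairs $(\omega_j,Y_j)$, where $\omega_j$ is a uniformly random position and $Y_j=\mathcal T^*(\omega_j)+\xi_j$. We assume that the pairs are identically distributed and that, for known $\alpha>0$ and $\sigma\ge0$,
$$\|\mathcal T^*\|_\infty\le\alpha,\qquad\mathbb E[\xi_j\mid\omega_j]=0,\qquad\mathbb E[\xi_j^2\mid\omega_j]\le\sigma^2 .$$
Put $\mathcal T=\mathcal T^*/\sqrt{d^*}$, so that $\|\mathcal T\|_{\rm F}\le\alpha$.

Call a random array $X$ a *$\tau$-estimate* of $A$ if $\mathbb EX=A$ and $\mathbb E\langle X-A,H\rangle^2\le\tau\|H\|_{\rm F}^2$ for every $H$. This property survives reshaping and the application of any fixed linear map of norm at most one. If $\tilde{\mathcal T}$ is fixed and $\|\tilde{\mathcal T}-\mathcal T^*\|_\infty\le a$, then a batch of $n_0$ observations gives
$$\mathcal X=\frac{\tilde{\mathcal T}}{\sqrt{d^*}}+\frac{\sqrt{d^*}}{n_0}\sum_j\big(Y_j-\tilde{\mathcal T}(\omega_j)\big)\mathcal E_{\omega_j}.\tag{3}$$
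This is a $\tau$-estimate of $\mathcal T$ with $\tau=(a^2+\sigma^2)/n_0$. The choice $\tilde{\mathcal T}=0$ gives $\tau_0=(\alpha^2+\sigma^2)/n_0$. Our algorithms use the data only through (3), and every estimate uses a fresh batch.

For a target precision $\varepsilon\in(0,1]$, put $L=\log(2mnd^*/\varepsilon)$. In Theorem 1 we take $\varepsilon=1$. "With high probability" means with probability at least $1-e^{-5L}$.

## 4 Spectral Peeling and Entrywise Refinement

### 4.1 Learning One Side of a Separation

As in Xia and Yuan (2019) and Cai, Li and Xia (2022), we estimate $AA^\top$ by the product of two independent estimates of $A$. Two further devices remove the need for incoherence and conditioning. One is recursive preconditioning, familiar from covariance estimation (Kamath et al., 2019). The other is the robust mean of symmetric matrices due to Minsker (2018),
$$\mathsf{RM}(Z_1,\dots,Z_{k_0})=\frac{96}{k_0}\sum_{k}\psi(Z_k/96),\qquad\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2),$$
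where $\psi$ acts on eigenvalues. We take $k_0=\lceil CL\rceil$.

**Algorithm 1 (Column space).** The input is a rank $r\le p$ and a supply of $\tau_0$-estimates of a $p\times q$ matrix $A$.

1. Set $\lambda=\tau_0\max\{p,\sqrt{pq}\}$, $J=\lceil\log_2n\rceil$ and $M_J=2^J\lambda I$.
2. For $j=J-1,\dots,0$, set $H=M_{j+1}^{-1/2}$. Let $\hat Z$ be the robust mean of $k_0$ independent copies of $\frac12H(XX'^\top+X'X^\top)H$, where $X,X'$ are independent estimates. Set $M_j=H^{-1}\hat ZH^{-1}+2^j\lambda I$.
3. Output the top $r$ eigenvectors $Q$ of $M_0$. If some $M_j$ is not positive definite, output any isometry.

Suppose that the outer frames of $U$ are known, and let $e$ be an edge with an endpoint $u\in U$. The separation of $\mathcal T_U$ at $e$ is $A=W_1^\top\mathcal T^{\langle e\rangle}W_2$, where $W_1$ and $W_2$ are the parts of $W_U$ on the two sides and $W_1$ is on the side of $u$. To *learn $F_{e,u}$ from $U$*, run Algorithm 1 on $A$ with $r=r_e$ and set $F_{e,u}=W_1Q$.

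### 4.2 Peeling

If $U$ has more than one node, its *bottleneck* is an edge $e=\{u,v\}$ of smallest rank inside $U$. It splits $U$ into $U_1\ni u$ and $U_2\ni v$, named so that $N_{U_1}\le N_{U_2}$.

**Algorithm 2 (Peeling).**

1. Let $U$ be the whole tree.
2. While $U$ has more than one node, take its bottleneck, learn $F_{e,u}$ from $U$, and replace $U$ by $U_2$.
3. Output $\hat{\mathcal T}=\sqrt{d^*}\,W_UW_U^\top\mathcal X$ for a fresh $\tau_0$-estimate $\mathcal X$.

### 4.3 Entrywise Refinement

Suppose that frames are known on both sides of every edge, and put $G_e=F_{e,u}^\top\mathcal T^{\langle e\rangle}F_{e,v}$. If $\mathcal T\in\mathbb M_{\boldsymbol r}$ and $G_e$ is invertible, then $\mathcal T^{\langle e\rangle}=\mathcal T^{\langle e\rangle}F_{e,v}\,G_e^{-1}F_{e,u}^\top\mathcal T^{\langle e\rangle}$. Applying the outer frames of a subtree $U$ that contains $e$ gives
$$\mathcal T_U=\mathcal T_{U_1}\,G_e^{-1}\,\mathcal T_{U_2}.\tag{4}$$
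By induction, $\mathcal T_U$ is the contraction of a network with $\mathcal T_{\{v\}}$ at each node of $U$ and $G_e^{-1}$ on each inner edge. This is the generalized Nyström formula used in TT sketching (Kressner, Vandereycken and Voorhaar, 2023). We estimate its factors independently and take entrywise medians. The median need not have low rank, since it is only used to reduce the variance in (3).

**Algorithm 3 (Refinement).** Rescale so that $\alpha=1$. The parameter $\mu$ is that of Theorem 2.

1. Call $\mathsf{Frames}$ on the whole tree, where $\mathsf{Frames}(U)$ is the following procedure.
   - If $U=\{v\}$, learn $F_{e,v}$ from $U$ for every $e\ni v$.
   - Otherwise take the bottleneck and learn $F_{e,u}$ from $U$. Call $\mathsf{Frames}(U_2)$, which supplies $F_{e,v}$, and then call $\mathsf{Frames}(U_1)$.
2. Compute a preliminary estimate of each $G_e$ by Lemma 11(a). Set $\tilde{\mathcal T}=0$, $a=1$ and $\gamma=64m^2(8\mu)^\Delta\mathsf{dof}/n_0$.
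3. Repeat the following $\lceil2\log_2(1/\varepsilon)\rceil$ times, and then output $\tilde{\mathcal T}$.
   - Using (3), estimate each $\mathcal T_{\{v\}}$ from one batch and each $G_e^{-1}$ by Lemma 11(b). Contract the network and multiply by $\sqrt{d^*}$. Call the result a *draw*.
   - Replace $\tilde{\mathcal T}$ by the entrywise median of $k_0$ independent draws, and replace $a^2$ by $\max\{\gamma(a^2+\sigma^2),\varepsilon^2\}$.

Algorithms 2 and 3 use $O(mL^2)$ and $O(mL^3)$ batches, respectively, and $n_0$ is taken as large as this allows. If $n_0=0$, the output is zero. Both run in time polynomial in $n$, $m$, $d^*$ and $\log(1/\varepsilon)$.

## 5 Recovery Guarantees

The first theorem assumes nothing beyond Section 3. The tensor need not even have low rank.

**Theorem 1.** *The output of Algorithm 2 satisfies*
$$\frac1{d^*}\,\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_{\rm F}^2\ \le\ Cm^2L^2\,\frac{(\alpha^2+\sigma^2)\,\mathsf{cdof}}{n}+\frac4{d^*}\sum_e\sum_{j>r_e}s_j^2\big(\mathcal T^{*\langle e\rangle}\big).$$

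The last term vanishes on $\mathbb M_{\boldsymbol r}$. For a train, it is four times the standard error bound for TT-SVD applied to the fully observed tensor.

**Theorem 2.** *Suppose that $\mathcal T^*\in\mathbb M_{\boldsymbol r}$ and that $s_{r_e}^2(\mathcal T^{*\langle e\rangle})\ge\alpha^2d^*/(\mu r_e)$ for every edge. If*
$$n\ \ge\ Cm^3L^3\Big(1+\frac{\sigma^2}{\alpha^2}\Big)\Big(\mu\,\mathsf{cdof}+(8\mu)^\Delta\,\mathsf{dof}\Big),$$
*then with probability at least $1-1/d^*$ the output of Algorithm 3 satisfies*
$$\|\hat{\mathcal T}-\mathcal T^*\|_\infty^2\ \le\ \varepsilon^2\alpha^2+Cm^3L^3(8\mu)^\Delta\,\frac{\sigma^2\,\mathsf{dof}}{n}.$$

Necessarily $\mu\ge1$. Cai, Li and Xia assume $\alpha=\nu\|\mathcal T^*\|_{\rm F}/\sqrt{d^*}$ and a condition number at most $\kappa_0$, and then $\mu=\nu^2\kappa_0^2$ is valid. For a noiseless train with equal dimensions and ranks, the requirement becomes
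$$n\ge Cm^4L^3\big(\nu^2\kappa_0^2\,rd^{m/2}+\nu^4\kappa_0^4\,r^2d\big).$$
With noise, the error has the parametric rate $\sigma^2\mathsf{dof}/n$ in every entry. In one respect their theorem is stronger: their sample size does not depend on $\varepsilon$, while ours grows polylogarithmically in $1/\varepsilon$.

The two theorems rest on three lemmas, which are proved in Appendix A.

**Lemma 3.** *If $\|A\|\le\alpha$, then with high probability the output of Algorithm 1 satisfies*
$$s_j^2\big((I-QQ^\top)A\big)\le3\big(s_{r+j}^2(A)+\lambda\big)\quad\text{for all }j,\qquad\|(I-QQ^\top)A\|_{\rm F}^2\le3r\lambda+4\sum_{j>r}s_j^2(A).$$

**Lemma 4.** *Let $\mathcal T^*$ be as in Theorem 2 with $\alpha=1$, and suppose $\tau_0\mu\,\mathsf{cdof}\le1/(24m)$. If the conclusion of Lemma 3 holds in every call made by $\mathsf{Frames}$, then $\|G_e^{-1}\|^2\le4\mu r_e$ for every edge.*

**Lemma 5.** *Let $\alpha=1$, let $\mathcal T^*\in\mathbb M_{\boldsymbol r}$, and suppose $\|G_e^{-1}\|^2\le4\mu r_e$ for every edge. Form a draw $\mathcal D$ from independent factors, namely $\tau$-estimates of the $\mathcal T_{\{v\}}$ and matrices $B_e$ with*
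$$\mathbb E\langle B_e-G_e^{-1},H\rangle^2\le50\tau\mu^2r_e^2\|H\|_{\rm F}^2\quad\text{for all }H.$$
*Put $\eta^2=\tau(8\mu)^\Delta\mathsf{dof}$. If $2m\eta\le1$, then $\mathbb E|\mathcal D(x)-\mathcal T^*(x)|^2\le(4m\eta)^2$ at every position $x$.*

**Proof of Theorem 1.** If $n_0=0$, the bound exceeds $\alpha^2$ and there is nothing to prove. In each step of Algorithm 2 we have $p\le q$, so $r_e\lambda=\tau_0r_U\sqrt{N_U}\le\tau_0\,\mathsf{cdof}$. Compression does not increase singular values. Lemma 3 therefore gives
$$\|\mathcal T_U\|_{\rm F}^2-\|\mathcal T_{U_2}\|_{\rm F}^2=\|(I-QQ^\top)A\|_{\rm F}^2\le3\tau_0\,\mathsf{cdof}+4\sum_{j>r_e}s_j^2(\mathcal T^{\langle e\rangle}).$$
For the final subtree $U=\{v\}$,
$$\|W_UW_U^\top\mathcal X-\mathcal T\|_{\rm F}^2=\big(\|\mathcal T\|_{\rm F}^2-\|\mathcal T_U\|_{\rm F}^2\big)+\|W_U^\top(\mathcal X-\mathcal T)\|_{\rm F}^2 .$$
The last term has mean at most $\tau_0N_v\le\tau_0\,\mathsf{cdof}$. The first telescopes over fewer than $m$ steps, each at a different edge. It never exceeds $\alpha^2$, so the failure events contribute at most $\alpha^2/n$. Finally $\tau_0\le CmL^2(\alpha^2+\sigma^2)/n$. ∎

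**Proof of Theorem 2.** Take $\alpha=1$. The sample size gives
$$\tau_0\mu\,\mathsf{cdof}\le\frac1{24m},\qquad\tau_0\mu r_e^2\le\frac1{100},\qquad\gamma(1+\sigma^2)\le\frac14 .$$
Hence Lemma 4 applies, and so does Lemma 11 with $s^2=1/(\mu r_e)$. Moreover $\varepsilon\le a\le1$ in every round.

Suppose $\|\tilde{\mathcal T}-\mathcal T^*\|_\infty\le a$ at the start of a round, as is true initially. Then $\tau=(a^2+\sigma^2)/n_0$ and $(8m\eta)^2=\gamma(a^2+\sigma^2)\le1/4$. By Lemma 5 and Markov's inequality, each entry of a draw is within $8m\eta$ of the truth with probability at least $3/4$. By Hoeffding's inequality and a union bound, all the medians are that close with high probability. So the hypothesis persists.

The new value of $a^2$ is at most $\max\{a^2/2,\,2\gamma\sigma^2,\,\varepsilon^2\}$. At the end, therefore, $a^2\le\varepsilon^2+2\gamma\sigma^2$. There are $O(m+L)$ failure events, each of probability at most $e^{-5L}$. ∎

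## 6 A Matching Lower Bound

An estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$. The coefficients may depend arbitrarily on the observed positions. Failure at a degree well above $\log d^*$ is widely used as evidence against polynomial-time algorithms (Schramm and Wein, 2022). It is not a proof against all of them, and without noise algebraic methods sometimes do better.

**Theorem 6.** *Let the dimensions and ranks be powers of two, and let the noise be i.i.d. $N(0,\sigma^2)$ with $\sigma\ge0$. Let $D\ge1$ and $\Lambda=CD^{22}\log^4(2d^*)$, and let $U$ be any subtree with $r_U\ge\Lambda$. Then every estimator of degree at most $D$ satisfies*
$$\sup_{\mathcal T^*\in\mathbb M_{\boldsymbol r},\ \|\mathcal T^*\|_\infty\le\alpha}\ \frac1{d^*}\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_{\rm F}^2\ \ge\ \frac1\Lambda\min\Big\{\alpha^2,\ \frac{\sigma^2\,r_U\sqrt{N_U}}{n}\Big\}.$$
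*If $n\le r_U\sqrt{N_U}/\Lambda$, the supremum is at least $\alpha^2/(40D\log_2d^*)$, whatever the value of $\sigma$.*

Take $D$ polylogarithmic in $d^*$. If $\mathsf{cdof}\ge\Lambda\sqrt{d^*}$, the maximizing subtree automatically has $r_U\ge\Lambda$. Theorems 1 and 6 then show that the sample size needed for small error is $(1+\sigma^2/\alpha^2)\,\mathsf{cdof}$, up to polylogarithmic factors. For $\sigma\gtrsim\alpha$ they also determine the whole error curve, which is $\min\{\alpha^2,\sigma^2\mathsf{cdof}/n\}$. In the remaining case, $\mathsf{cdof}$ is within a factor $\Lambda$ of the classical barrier $\sqrt{d^*}$.

The proof rests on the following inequality. It is a dual certificate in the sense of Sohn and Wein (2025), built without using any noise.

**Lemma 7.** *Let $(\zeta_i,V_i)$, $i=1,\dots,R$, be independent copies of a centered pair $(\zeta,V)\in\mathbb R\times\mathbb R^N$ with finite exponential moments and $\operatorname{Cov}V=I$. Put*
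$$g_0(\theta)=\frac{\mathbb E\,\zeta e^{\langle\theta,V\rangle}}{\mathbb E\,e^{\langle\theta,V\rangle}},\qquad g(\theta)=\frac{\mathbb E\,Ve^{\langle\theta,V\rangle}}{\mathbb E\,e^{\langle\theta,V\rangle}}.$$
*Let $D\le R$, and suppose that tensors $\Gamma_k$ satisfy $g_0(\theta)=\sum_{k=1}^D\langle\Gamma_k,g(\theta)^{\otimes k}\rangle+O(\|\theta\|^{D+1})$. Then every polynomial $f$ of degree at most $D$ in $W=\sum_iV_i$ satisfies*
$$\mathbb E\Big(f-R^{-1/2}\sum_i\zeta_i\Big)^2\ \ge\ \mathbb E\zeta^2-\sum_{k=1}^Dk^kR^{1-k}\|\Gamma_k\|_{\rm F}^2 .$$

**Proof.** Define
$$\Phi=\sum_{k=1}^D\binom Rk^{-1}\sum_{i_1<\dots<i_k}\langle\Gamma_k,V_{i_1}\otimes\cdots\otimes V_{i_k}\rangle .$$
By independence,
$$\mathbb E\big[(\Phi-\zeta_1)e^{\langle\theta,W\rangle}\big]=\Big(\sum_k\langle\Gamma_k,g(\theta)^{\otimes k}\rangle-g_0(\theta)\Big)\,\mathbb Ee^{\langle\theta,W\rangle}=O(\|\theta\|^{D+1}).$$
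Comparing Taylor coefficients gives $\mathbb E[\zeta_1f]=\mathbb E[\Phi f]$. By symmetry, the correlation of $f$ with $R^{-1/2}\sum_i\zeta_i$ equals $\sqrt R\,\mathbb E[\Phi f]$. Completing the square shows that the error is at least $\mathbb E\zeta^2-R\,\mathbb E\Phi^2$.

The products $V_{i_1}(x_1)\cdots V_{i_k}(x_k)$ with $i_1<\dots<i_k$ are orthonormal. Hence $\mathbb E\Phi^2=\sum_k\|\Gamma_k\|_{\rm F}^2/\binom Rk$, and $\binom Rk\ge(R/k)^k$. ∎

We apply this to sums of random sign tensors. Let $N=2^h$ and $K\ge1$. Call a random function $S:\{0,1\}^h\to\{\pm1\}$ *$K$-regular* if the following hold.

- **(S1)** Each $S(x)$ is the product of a fixed nonempty set of at most $h$ variables from a family of independent uniform signs. Distinct positions use distinct sets.
- **(S2)** The law of $S$ is invariant under the translations $x\mapsto x\oplus y$.
- **(S3)** $\mathbb E|\sum_xS(x)|^j\le(KN)^{j/2}$ for $1\le j\le D+1$.

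**Lemma 8.** *Let $S_1,\dots,S_R$ be independent copies of a $K$-regular function, and let $\mathcal T^*=\beta R^{-1/2}\sum_iS_i$ with $\beta>0$. Observe $n$ uniformly random entries with $N(0,\sigma^2)$ noise. Put $B=10^8D^7K^2$, and suppose that*
$$8B^2\le R\le\sqrt N,\qquad\frac{n\beta^2}{\beta^2+\sigma^2}\le\frac{R\sqrt N}{8B^2}.$$
*Then $\mathbb E(f-\mathcal T^*(x_0))^2\ge\beta^2/2$ for every position $x_0$ and every estimator $f$ of degree at most $D$. If also $\beta^2\le\alpha^2/(10Dh)$, then*
$$\mathbb E\big[(f-\mathcal T^*(x_0))^2\,\mathbf 1\{\|\mathcal T^*\|_\infty\le\alpha\}\big]\ge\beta^2/4 .$$

Lemma 8 is proved in Appendix A.4. A random rank-one sign tensor is $(2D)^m$-regular by Khintchine's inequality, which is adequate at fixed order. To avoid the exponential loss in $m$, we let neighboring coordinates interact.

**Proof of Theorem 6.** *Step 1: restriction to $U$.* Write each index in binary. For each edge $f$ not inside $U$, choose a set $I_f$ of $\log_2r_f$ bits on its far side, working from the leaves toward $U$. Choose it among the bits of the far endpoint and the sets already chosen for that endpoint's other edges. This is possible by (2).

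Give each node of $U$ its own bits and the sets $I_f$ of its edges in $\partial U$. There are $h=\log_2N_U$ such bits. A function of them depends on the far side of $f$ only through $I_f$, so it has rank at most $r_f$ there. List the bits in depth-first order of the nodes of $U$. Every edge inside $U$ then separates an interval of the list from its complement.

*Step 2: a regular function of small rank.* Let $b$ be the power of two in $[3Dh,6Dh)$. Cut the list into blocks $y_1,\dots,y_J$ of $\log_2b$ bits, where the last may be shorter, and let $y_0$ be empty. With tables $\epsilon_i$ of independent uniform signs, put
$$S(x)=\prod_{i=1}^J\epsilon_i(y_{i-1},y_i).$$
Properties (S1) and (S2) are immediate.

For (S3), regard the tables as matrices, so that $\sum_xS(x)=\epsilon_1\epsilon_2\cdots\epsilon_J\mathbf 1$. This is a polynomial with nonnegative coefficients, so its even moments can only increase if the signs are replaced by standard Gaussians. A Gaussian matrix with $k$ rows multiplies the length of a vector by an independent $\chi_k$ variable. For the even number $2\ell\in\{D+1,D+2\}$ we obtain
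$$\mathbb E\Big(\sum_xS(x)\Big)^{2\ell}\le N^\ell(2\ell)^\ell(1+2\ell/b)^{\ell h}\le(9DN)^\ell .$$
By Jensen's inequality, $S$ is $9D$-regular.

Now take an interval of bits, and fix the at most $2\log_2b$ bits that precede each of its two boundaries. Every factor of $S$ then depends only on bits inside the interval or only on bits outside it. So $S$ has rank at most $b^4$ at every edge inside $U$.

*Step 3: conclusion.* Put $R=\lfloor r_U/b^4\rfloor$. The tensor of Lemma 8 then lies in $\mathbb M_{\boldsymbol r}$. The constant in $\Lambda$ can be chosen so that $\Lambda\ge64B^2b^4$. This gives $8B^2\le R\le\sqrt N$ and
$$n_1:=\frac{R\sqrt N}{8B^2}\ge\frac{4r_U\sqrt{N_U}}{\Lambda}.$$
If $n\le n_1$, take $\beta^2=\alpha^2/(10Dh)$. Otherwise we may assume $\sigma>0$, and we take $\beta^2=\min\{\alpha^2/(10Dh),\,\sigma^2n_1/n\}$. Apply Lemma 8 to each entry, conditionally on the unused bits of the observed positions, and average. The supremum is at least $\beta^2/4$, which proves both claims. ∎

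Theorem 6 concerns the class of Theorem 1, and we do not claim that its hard tensors are always well conditioned. In the setting of Table 1 they can be chosen so. Fix $m$, let $(CD)^{Cm}\le r\le d/C$, and apply Lemma 8 to a sum of $r$ random rank-one sign tensors. With probability tending to one, the normalized Gram matrix of each $d\times r$ factor has eigenvalues in $[1/2,2]$. By Schur's product theorem, so do the Hadamard products of these matrices. The tensor therefore satisfies the hypothesis of Theorem 2 with $\mu=O(\log d^*)$. Still, on average over this distribution, low-degree estimators need $rd^{m/2}/(CD)^{Cm}$ noiseless entries.

The same two bounds also apply to networks with cycles, such as tensor rings and two-dimensional lattices.

**Corollary 9.** *Fix a connected graph with $m\ge3$ nodes, $E$ edges and edge connectivity $c$. Consider the bounded tensors represented on it with mode dimension $d$ and bond dimension $r$. Let $d$ and $r$ be powers of two with $d^{\Omega(1)}\le r\le d^{1/(E(m+2))}$, and let $D=d^{o(1)}$. Then, as $d\to\infty$, Theorems 1 and 6 hold for this class, up to factors $d^{o(1)}$, with $r^cd^{m/2}$ in place of $\mathsf{cdof}$ and $r_U\sqrt{N_U}$.*

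**Proof.** Put the modes at the leaves of a binary tree in which one edge induces a minimum cut of the graph. That edge has rank at most $r^c$, and every edge has rank at most $r^E$. The whole tree contributes at most $r^cd^{m/2}$ to $\mathsf{cdof}$. Any other subtree with an edge misses a leaf, and so contributes at most $r^{E(1+m/2)}d^{(m-1)/2}\le d^{m/2}$. A single node contributes at most $d^{3/2}$.

For the lower bound we use the theorem of Vrana and Christandl (2017): the network with identity cores can be mapped, by linear maps on the individual modes, to the diagonal tensor $\sum_{i\le R}e_i^{\otimes m}$ with $R=r^{c-o(1)}$. Hence the format contains every sum of $R$ rank-one tensors. Apply Lemma 8 with $K=(2D)^m$, choosing $\beta$ as in Step 3 above. ∎

## Appendix A. Proofs of Main Lemmas

### A.1 Proof of Lemma 3

Put $M_j^*=AA^\top+2^j\lambda I$. We show by downward induction that
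$$\tfrac12M_j^*\preceq M_j\preceq\tfrac32M_j^*.\tag{5}$$
This holds for $j=J$, because $2^J\lambda\ge n\tau_0\ge\alpha^2$.

Assume (5) for $j+1$, so that $\frac12M_j^*\preceq M_{j+1}\preceq3M_j^*$. Then $\bar A=HA$ satisfies $\|\bar A\|^2\le2$, and $\|H\|^2\le2/\lambda$. Conditionally on the past, $\bar X=HX$ and $\bar X'=HX'$ are independent $\tau'$-estimates of $\bar A$, where $\tau'=2\tau_0/\lambda$. By the choice of $\lambda$, we have $\tau'p\le2$ and $\tau'^2pq\le4$. For a unit vector $w$, averaging first over $\bar X'$ gives
$$\begin{aligned}\mathbb E\|\bar X'\bar X^\top w\|^2&\le\mathbb E\|\bar A\bar X^\top w\|^2+\tau'p\,\mathbb E\|\bar X^\top w\|^2\\&\le\|\bar A\|^4+\tau'\|\bar A\|_{\rm F}^2+\tau'p\big(\|\bar A\|^2+\tau'q\big)\le16,\end{aligned}$$
where we used $\|\bar A\|_{\rm F}^2\le2p$. Thus $Z=\frac12(\bar X\bar X'^\top+\bar X'\bar X^\top)$ has $\|\mathbb EZ^2\|\le16$ and mean $HAA^\top H$. By Lemma 10, $\|\hat Z-HAA^\top H\|\le1/6$ except with probability $2d^*e^{-k_0/1152}$. On this event
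$$\pm(M_j-M_j^*)\preceq\tfrac16M_{j+1}\preceq\tfrac12M_j^*,$$
which is (5). The total failure probability is at most $e^{-5L}$.

Let $P=I-QQ^\top$. By (5), $PAA^\top P\preceq2PM_0P$. The $j$-th eigenvalue of $PM_0P$ is the $(r+j)$-th eigenvalue of $M_0$, or zero, and so is at most $\frac32(s_{r+j}^2(A)+\lambda)$. This proves the first claim. For the second, use the first claim when $j\le r$, and use $s_j(PA)\le s_j(A)$ when $j>r$. ∎

### A.2 Proof of Lemma 4

Put $\delta=1/(2m)$ and $s_e=s_{r_e}(\mathcal T^{\langle e\rangle})$, so that $s_e^2\ge1/(\mu r_e)$. Call $F_{e,u}$ *good* if
$$\|F_{e,u}^\top w\|\ge(1-\delta)^k\|w\|\quad\text{for all }w\in\mathbb V_{e,u},$$
where $k$ is the number of nodes on the side of $u$. We show by induction that every learned frame is good.

Suppose that $F_{e,u}$ is learned from $U$ and that the outer frames of $U$ are good. Let $k_1$ and $k_2$ count the nodes outside $U$ on the two sides of $e$. By (1), $W_1^\top$ keeps at least the fraction $(1-\delta)^{k_1}$ of the length of each vector in $\mathbb V_{e,u}$. The same holds for $W_2^\top$ on the other side, with $k_2$. Since $(1-\delta)^m\ge1/2$, the matrix $A=W_1^\top\mathcal T^{\langle e\rangle}W_2$ has rank $r_e$, column space $W_1^\top\mathbb V_{e,u}$, and $s_{r_e}(A)\ge s_e/2$.

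At a bottleneck, $\lambda=\tau_0\sqrt{N_U}$. At a single node, $p=N_u/r_e\ge r_e=q$ and $\lambda=\tau_0N_u/r_e$. In both cases $\lambda\le\tau_0\,\mathsf{cdof}/r_e$. Lemma 3 gives
$$\|(I-QQ^\top)A\|^2\le3\lambda\le\delta s_e^2/4\le\delta\,s_{r_e}^2(A).$$
Hence $Q^\top$ keeps at least the fraction $\sqrt{1-\delta}\ge1-\delta$ of the length of each vector in the column space of $A$. Since $k_1+1\le k$, the frame $W_1Q$ is good.

The two sides of an edge contain $m$ nodes in total. Therefore $s_{r_e}(G_e)\ge(1-\delta)^ms_e\ge s_e/2$. ∎

### A.3 Proof of Lemma 5

Fix $x$, and write each factor of the network as its true value plus an error. By multilinearity, $\mathcal D(x)-\mathcal T^*(x)$ is a sum of terms indexed by a set $P$ of nodes and a set $P'$ of edges, not both empty. The term uses the errors at $P$ and $P'$ and the true factors elsewhere.

The errors are independent, so the second-moment matrix of their tensor product is the Kronecker product of their second-moment matrices. The mean square of the term is therefore at most
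$$d^*\,\tau^{|P|}\prod_{e\in P'}\big(50\tau\mu^2r_e^2\big)\cdot\|\mathcal R\|_{\rm F}^2,$$
where $\mathcal R$ is the rest of the network, with open indices wherever an error was attached.

Deleting $P$ and $P'$ from the tree leaves a family of subtrees $U$. By (4), each contributes to $\mathcal R$ the slice of $\mathcal T_U$ in which the modes of $U$ are fixed according to $x$. This slice is a compression of the corresponding slice of $\mathcal T$. Since $\|\mathcal T^*\|_\infty\le1$, its squared Frobenius norm is at most $\prod_{v\in U}d_v^{-1}$.

The other pieces of $\mathcal R$ come from edges that meet $P$.

- An edge $e\notin P'$ with one endpoint in $P$ multiplies a slice by $G_e^{-1}$. This costs a factor $4\mu r_e$ in the squared norm.
- An edge $e\notin P'$ with both endpoints in $P$ contributes $\|G_e^{-1}\|_{\rm F}^2\le4\mu r_e^2$.
- An edge $e\in P'$ contributes an identity matrix, of squared norm $r_e$, for each endpoint in $P$.

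In each case the cost is at most $4\mu r_e$ per endpoint in $P$. Using $r_e^2\le\mathsf{dof}$, the mean square of the term is at most
$$\prod_{v\in P}\tau(4\mu)^\Delta N_v\ \prod_{e\in P'}50\tau\mu^2r_e^2\ \le\ \eta^{2(|P|+|P'|)}.$$
By the triangle inequality in $L^2$, the total error has norm at most $(1+\eta)^{2m-1}-1\le4m\eta$. ∎

### A.4 Proof of Lemma 8

*Step 1: the data are a sum of independent vectors.* Condition on the observed positions, and let $k_x$ be the number of observations at $x$. The deviations of the observations from their averages at each position are independent of those averages and of $\mathcal T^*$. Integrating them out increases neither the degree nor the error. So we may assume that $f$ is a polynomial in the averages.

Put $t_x^2=k_x\beta^2/(k_x\beta^2+\sigma^2)$, with $t_x=0$ if $k_x=0$. With independent standard Gaussians $z_i(x)$, let
$$V_i(x)=t_xS_i(x)+\sqrt{1-t_x^2}\,z_i(x),\qquad\zeta_i=S_i(x_0).$$
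Jointly with $\mathcal T^*$, the rescaled averages are distributed as the observed coordinates of $\sum_iV_i$. By (S1), $\operatorname{Cov}V=I$. So Lemma 7 applies, and $\mathcal T^*(x_0)=\beta R^{-1/2}\sum_i\zeta_i$.

Let $\rho=n\beta^2/(N(\beta^2+\sigma^2))$. We have $t_x^2\le k_x\beta^2/(\beta^2+\sigma^2)$, and $\mathbb E\prod_{x\in F}k_x\le(n/N)^{|F|}$ for any set $F$ of positions. Thus
$$\mathbb E\prod_{x\in F}t_x^2\le\rho^{|F|}.\tag{6}$$
Put $R_0=R/(8B^2)$. The hypotheses give $R_0\ge1$, $\rho\sqrt N\le R_0$ and $\rho\le1/8$.

*Step 2: counting.* Call a list of positions *even* if the product of its signs $S(x)$ is identically one. For a fixed product $\chi$ of the underlying signs, the number of $j$-tuples whose product is $\chi$ equals $\mathbb E[\chi\,(\sum_xS(x))^j]$. For $j\le D$, property (S3) gives
$$\#\Big\{(x_1,\dots,x_j):\prod_iS(x_i)=\chi\Big\}\le(KN)^{j/2}.\tag{7}$$
If $\chi=S(x)$, then by (S2) the count does not depend on $x$. Averaging over $x$ improves the bound to
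$$K^{(j+1)/2}N^{(j-1)/2}.\tag{8}$$

*Step 3: expansion in trees.* In terms of joint cumulants,
$$\begin{aligned}g_0(\theta)&=\sum_{j\ge1}\frac1{j!}\sum_{x_1,\dots,x_j}\operatorname{cum}\big(\zeta,V(x_1),\dots,V(x_j)\big)\,\theta_{x_1}\cdots\theta_{x_j},\\ \theta_x&=g(\theta)_x-\sum_{j\ge2}\frac1{j!}\sum_{x_1,\dots,x_j}\operatorname{cum}\big(V(x),V(x_1),\dots,V(x_j)\big)\,\theta_{x_1}\cdots\theta_{x_j}.\end{aligned}$$
Substitute the second identity repeatedly into the first. This gives tensors $\Gamma_k$ as in Lemma 7, each a sum over ordered rooted trees with $k$ leaves. The root has at least one child, and every other internal vertex has at least two. Such a tree has at most $2k$ vertices, so there are at most $16^k$ of them.

The root is labeled $x_0$, the leaves carry the indices of $\Gamma_k$, and the other labels are summed over. An internal vertex with label $x$, whose $j$ children have labels $x_1,\dots,x_j$, contributes
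$$\pm\frac1{j!}\operatorname{cum}\big(S(x),S(x_1),\dots,S(x_j)\big)\,t_{x_1}\cdots t_{x_j},$$
with a further factor $t_x\le1$ unless it is the root. The Gaussians do not affect these cumulants. By the moment–cumulant formula, the coefficient is at most $(j+1)^{j+1}/j!\le6^j$ in absolute value.

The cumulant vanishes unless both of the following hold.

- **(a)** The list $(x,x_1,\dots,x_j)$ is even. Otherwise, flipping a suitable underlying sign negates the cumulant.
- **(b)** If the set $F$ of distinct positions in the list has more than one element, then each of them lies in an even subset of $F$. Otherwise, one of the signs is independent of the rest.

Call a labeling *valid* if (a) and (b) hold at every internal vertex. By (a) and (S1), a valid labeling is determined by its leaves. So (6) and the Cauchy–Schwarz inequality give
$$\mathbb E\|\Gamma_k\|_{\rm F}^2\le16^{2k}\,6^{4k}\max_{\text{trees}}\ \sum_{\text{valid labelings}}\rho^{\#\{\text{distinct labels other than }x_0\}}.\tag{9}$$

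*Step 4: summing over labelings.* Label the tree from the root downward, one set of siblings at a time, giving weight $\rho$ to each position on its first appearance. Consider a vertex with $j$ children, whose labels include $s$ distinct new positions.

If $s=j$, then (a) and (8) bound the total weight by $\rho^jK^{(j+1)/2}N^{(j-1)/2}\le K^jR_0^{j-1}$.

Suppose $s<j$. Assign to each child either an old position or a placeholder for a new one. There are at most $(3k)^j$ ways to do so. If $s\ge1$, then (b) applies. The even subsets of $F$ form a vector space over $\mathbb F_2$, so a random one contains each new position with probability $1/2$. Choosing greedily, we can cover the new positions by at most $\log_2(2s)$ even subsets. In terms of old positions and placeholders, there are at most
$$2^{(j+1)\log_2(2s)}\le(2k)^{2j}$$
choices for this sequence of subsets.

Now reveal the new positions one subset at a time. The positions revealed together have a prescribed product, so (7) leaves at most $(KN)^{s/2}$ possibilities in all. Their total weight is at most $(\rho\sqrt{KN})^s\le K^jR_0^{j-1}$.

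Adding the two cases, the vertex contributes at most $(13k^3K)^jR_0^{j-1}$, whatever the earlier labels are. Over all internal vertices, $\sum j\le2k$ and $\sum(j-1)=k-1$. Since $16\cdot36\cdot13<10^4$, inequality (9) yields, for $2\le k\le D$,
$$k^kR^{1-k}\,\mathbb E\|\Gamma_k\|_{\rm F}^2\le B^k(R_0/R)^{k-1}\le8^{1-k}.$$
Also $\mathbb E\|\Gamma_1\|_{\rm F}^2=\mathbb Et_{x_0}^2\le1/8$. The sum in Lemma 7 therefore has mean at most $1/8+1/7<1/2$. This proves the first claim.

*Step 5: boundedness.* Given the positions, $\Psi=f-\mathcal T^*(x_0)$ is a polynomial of degree at most $Dh$ in independent signs and Gaussians. Hypercontractivity gives $\mathbb E\Psi^4\le9^{Dh}(\mathbb E\Psi^2)^2$ (O'Donnell, 2014, Chapters 9 and 11). By Hoeffding's inequality,
$$\mathbb P\big(\|\mathcal T^*\|_\infty>\alpha\big)\le2^{h+1}e^{-5Dh}\le\tfrac14\,9^{-Dh}.$$
By the Cauchy–Schwarz inequality, this event carries at most half of $\mathbb E\Psi^2$. Averaging over the positions proves the second claim. ∎

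## Appendix B. Technical Lemmas

The first lemma is Theorem 3.1 of Minsker (2018), with scale parameter $1/96$.

**Lemma 10.** *If $Z_1,\dots,Z_{k_0}$ are independent copies of a symmetric $p\times p$ random matrix $Z$ with $\|\mathbb EZ^2\|\le16$, then*
$$\mathbb P\big(\|\mathsf{RM}(Z_1,\dots,Z_{k_0})-\mathbb EZ\|>1/6\big)\le2p\,e^{-k_0/1152}.$$

**Lemma 11.** *Let $G$ be an $r\times r$ matrix with $r\le d^*$, $\|G\|\le1$ and $s_r(G)\ge s/2$. Suppose that independent $\tau$-estimates of $G$ are available, where $\varepsilon^2/n\le\tau\le s^2/(100r)$.*

*(a) From $O(L^2)$ estimates one can compute $G_0$ such that $\|G_0-G\|\le s/10$ with high probability.*

*(b) Given such a $G_0$, from $O(L)$ further estimates one can compute $B$ such that $\mathbb E\langle B-G^{-1},H\rangle^2\le50\tau s^{-4}\|H\|_{\rm F}^2$ for all $H$.*

**Proof.** (a) Suppose $\|G'-G\|\le a$ with $a\ge s/10$, and let $X$ be an estimate. The symmetric matrix with off-diagonal blocks $(X-G')/a$ and its transpose has second moment of norm at most $1+\tau r/a^2\le2$. Lemma 10 then gives a new approximation with error at most $a/6$. Start from $G'=0$ and $a=1$, and repeat $O(L)$ times.

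(b) Put $F=I-G_0^{-1}G$. Then $\|G_0^{-1}\|\le5/(2s)$ and $\|F\|\le1/4$. With fresh estimates $X_k=G+Z_k$, define
$$B_0=0,\qquad B_k=G_0^{-1}+(I-G_0^{-1}X_k)B_{k-1}.$$
The mean of $B_k$ is $\bar B_k=(I-F^k)G^{-1}$, and $\|\bar B_k\|\le5/(2s)$. The fluctuation $\Xi_k=B_k-\bar B_k$ satisfies
$$\Xi_k=F\,\Xi_{k-1}-G_0^{-1}Z_k\bar B_{k-1}-G_0^{-1}Z_k\Xi_{k-1},$$
and the three terms are uncorrelated. Let $c_k$ be the norm of the covariance of $\Xi_k$. Since
$$\mathbb E\langle Z_k\Xi_{k-1},H\rangle^2\le\tau\,\mathbb E\|H\Xi_{k-1}^\top\|_{\rm F}^2\le\tau rc_{k-1}\|H\|_{\rm F}^2,$$
we obtain
$$c_k\le\frac{c_{k-1}}{16}+\Big(\frac5{2s}\Big)^4\tau+\Big(\frac5{2s}\Big)^2\tau r\,c_{k-1}\le\frac{c_{k-1}}8+\frac{625\,\tau}{16\,s^4}.$$
Hence $c_k\le45\tau s^{-4}$ for all $k$. The squared Frobenius norm of the bias is at most $4r\,16^{-k}/s^2$, which falls below $5\tau s^{-4}$ after $O(L)$ steps. Take $B=B_k$. ∎
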